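# IDENTIFIABILITY OF LEARNING TRAJECTORIES WITHOUT THE MARKOV ASSUMPTION

Claude

*Autonomous unpublished manuscript*

Longitudinal cognitive diagnosis models often assume that a mastered attribute is never forgotten. This assumption has been an obstacle for identifiability theory based on hidden Markov models (HMMs). In this paper, we show that it can replace the Markov property. Let $K$ attributes follow an arbitrary positive distribution of non-decreasing trajectories over at least three time points. Then all parameters are strictly identifiable if and only if the emission matrix has full column rank. Neither local independence of the items nor any structure on the $\boldsymbol Q$ matrix is assumed. Four time points also accommodate changing tests and a latent nuisance process. If the $2^K$ emission distributions are merely distinct, as they can be with one binary item, then $K(K+5)/2$ time points identify them. In an HMM, the same time points identify the initial and transition probabilities. At least $\lfloor K^2/4\rfloor$ time points are necessary in the worst case, compared with $2^{K+1}-1$ when subjects do not learn.

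Key words: cognitive diagnosis model, hidden Markov model, learning trajectory, no forgetting, strict identifiability.

Cognitive diagnosis models are increasingly used to follow the acquisition of skills over time. A subject has a latent profile of $K$ binary attributes, and the profile is commonly assumed to be non-decreasing (Chen, Culpepper, Wang, & Douglas, 2018). It is also usually modeled as a Markov chain, which gives a hidden Markov model (HMM). The Markov assumption is fragile. If subjects differ in an unobserved learning ability, as in Wang, Yang, Culpepper, and Douglas (2018), then past progress predicts future progress even given the current profile. It therefore matters which of the two assumptions allows learning to be distinguished from measurement error.

Research on identifiability has relied on the Markov property. For a stationary HMM with $r$ states and a nonsingular transition matrix, three time points suffice if the emission distributions are linearly independent (Bonhomme, Jochmans, & Robin, 2016; Gassiat, Cleynen, & Robin, 2016). If they are only distinct, $2r+1$ time points suffice for an ergodic chain (Alexandrovich, Holzmann, & Leister, 2016). This number is exponential in $K$ when $r=2^K$. Allman, Matias, and Rhodes (2009) used the theorem of Kruskal (1977) to obtain shorter windows for generic parameters, and Sharan, Kakade, Liang, and Valiant (2017) reduced the length to order $\log r$. Those results do not cover non-decreasing trajectories, whose transition matrices form a null set and have no long cycles.

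Liu, Culpepper, and Chen (2023) established identifiability conditions for the restricted HMMs of cognitive diagnosis. Their results for three or more time points require a positive stationary distribution, which a non-decreasing learning process does not have. They asked for a condition that admits such processes, and for conditions that are necessary as well as sufficient. Later studies allowed absorbing states and time-varying emissions (Liu & Culpepper, 2025), covariates (Wayman, Culpepper, Douglas, & Bowers, 2026), and dependence on past responses (Higgins & Jochmans, 2025), all within Markov models. The Markov property can be avoided by applying static conditions (Gu & Xu, 2021) at each time point, or by using the result of Liu et al. (2023) for two time points. Both routes need additional blocks of locally independent items.

We show that the absence of forgetting is itself a source of identifiability. There are three main results.

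1. For an arbitrary positive distribution of non-decreasing trajectories over three or more time points, full column rank of the emission matrix is necessary and sufficient for strict identifiability (Theorem 1). A version for four time points allows the test to change and other latent variables to evolve freely (Theorem 2).
2. Without the rank condition, distinct emission distributions are identified from $K(K+5)/2$ time points, still with no Markov assumption (Theorem 3). In an HMM, all other parameters are then identified too (Theorem 4).
3. The order $K^2$ is optimal in Theorems 3 and 4 (Theorem 5).

The proofs build on several earlier ideas. Recovering latent class parameters from a determinantal equation goes back at least to Anderson (1954). De Lathauwer, De Moor, and Vandewalle (2004) triangularized the slices of an array to compute its canonical decomposition. In our setting, the slices are triangular because of learning, and such a decomposition with $2^K$ terms need not exist. We also use products of linear forms that annihilate selected components, a device from the theory of mixtures (Vandermeulen & Scott, 2019). For $K=1$, every non-decreasing process is a Markov chain, and the use of monotonicity to estimate error rates is familiar in biostatistics (García-Zattera, Mutsvari, Jara, Declerck, & Lesaffre, 2010).

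Section 1 describes the models. Section 2 states the identifiability results and their consequences for restricted models. Section 3 discusses limitations and open questions. All proofs are in the Appendices.

## 1. Models and Applications

### 1.1. Model Setup

We identify an attribute profile with the subset $x$ of $[K]=\{1,\ldots,K\}$ that has been mastered. A profile $z$ *covers* $x$ if $x\subset z$ and $|z|=|x|+1$. Let $\alpha_t$ be the profile of a subject at time $t$. The trajectory $(\alpha_1,\ldots,\alpha_T)$ has a distribution $p$ on

$$\mathcal T=\{\tau=(x_1,\ldots,x_T):\ x_1\subseteq\cdots\subseteq x_T\subseteq[K]\}.$$

We call $p$ *positive* if $p(\tau)>0$ for all $\tau\in\mathcal T$.

The response $Y_t$ takes values in a finite set $\mathcal Y$, for example $\{0,1\}^J$ for $J$ binary items. The emission matrix $\boldsymbol B$ has one column $b_x$ for each profile, and $b_x$ is a probability vector on $\mathcal Y$. Responses at different times are independent given the trajectory, so that

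$$P(Y_1=y_1,\ldots,Y_T=y_T)=\sum_{\tau\in\mathcal T}p(\tau)\prod_{t=1}^T b_{x_t}(y_t).\tag{1}$$

We refer to Eq. (1) as the *no-forgetting model*. It places no further restriction on $p$ or $\boldsymbol B$. Learning may depend on the entire latent history, on time, and on unobserved characteristics of the subject. Items given at the same time point may be dependent given the profile.

The *no-forgetting HMM* is the submodel in which

$$p(\tau)=\pi_{x_1}\prod_{t=1}^{T-1}\omega_{x_t,x_{t+1}}.\tag{2}$$

Here $\boldsymbol\pi$ is an initial distribution, and $\boldsymbol\omega$ is a transition matrix with $\omega_{x,z}=0$ unless $x\subseteq z$.

### 1.2. Applications

In a restricted latent class model, the $J$ binary items are independent given the profile $x$, with success probabilities $\theta_{j,x}$. We apply our results to the two models considered by Liu et al. (2023).

*1.2.1. General Model.* For a known, strictly increasing distribution function $\Psi$, let

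$$\theta_{j,x}=\Psi\Big(\sum_{z\subseteq x}\beta_{j,z}\Big).\tag{3}$$

A binary matrix $\boldsymbol\Gamma$ records which coefficients are active, and the other coefficients are zero. The coefficient $\beta_{j,\{k\}}$ is the main effect of attribute $k$ on item $j$.

*1.2.2. DINA Model.* In the DINA model (Junker & Sijtsma, 2001), row $j$ of the $\boldsymbol Q$ matrix specifies a nonempty set $q_j$ of required attributes. We have $\theta_{j,x}=1-s_j$ if $q_j\subseteq x$ and $\theta_{j,x}=g_j$ otherwise, where $0<g_j<1-s_j<1$.

## 2. Identifiability

### 2.1. Identifiable Learning Models

**Definition 1.** (*Strict Identifiability*) A parameter value $(p,\boldsymbol B)$ is identifiable in a model if every $(\bar p,\bar{\boldsymbol B})$ in that model with the same response distribution equals $(p,\boldsymbol B)$ up to a permutation of the $K$ attributes. We say that $\boldsymbol B$ is identifiable if this conclusion holds for the emission matrices.

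**Definition 2.** (*Generic Identifiability*) A model is generically identifiable if its non-identifiable parameter values form a Lebesgue null set in its own parameter space.

Definition 1 allows only the $K!$ permutations of the attributes, rather than the $(2^K)!$ permutations of the hidden states. It thus requires that we recover which attributes each state possesses. The conditions below concern only the true parameter value. The competing value is arbitrary.

### 2.2. Identifiability Conditions Under Full Rank

We use two conditions on the trajectories, both of which hold when $p$ is positive and $T\ge3$.

(P1) For each profile $x$, there is a time $t\le T-2$ with $P(\alpha_t=\alpha_{t+1}=\alpha_{t+2}=x)>0$.

(P2) Whenever $z$ covers $x$, some trajectory of positive probability visits both $x$ and $z$.

**Theorem 1.** (Strict Identifiability for Arbitrary Trajectories) *Consider the no-forgetting model.*

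*(a) If $T\ge3$, $\operatorname{rank}(\boldsymbol B)=2^K$, and (P1)–(P2) hold, then $(p,\boldsymbol B)$ is identifiable.*

*(b) If $p$ is positive and $\operatorname{rank}(\boldsymbol B)<2^K$, then $(p,\boldsymbol B)$ is not identifiable, for any $T$.*

*(c) If $T=2$, then for almost every $p$ and every $\boldsymbol B$ with positive entries, $(p,\boldsymbol B)$ is not identifiable.*

*In particular, for positive $p$ and $T\ge 3$, identifiability holds if and only if $\operatorname{rank}(\boldsymbol B)=2^K$.*

See Appendix A for the proof. It rests on the fact that a subject with the same profile at times $t$ and $t+2$ must also have that profile at time $t+1$.

**Remark 1.** In an HMM, (P1) holds if all $\omega_{x,x}$ are positive and each profile has positive probability at some time $t\le T-2$. The stationary distribution plays no role, and profiles may be absent at the first time point.

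**Remark 2.** Up to a permutation of states, the proof of part (a) uses only the rank condition, (P1), and an ordering of the states in which trajectories are non-decreasing. It therefore applies to any irreversible process on a given number of states, even if the ordering is unknown. Attribute hierarchies are one example.

We next relax the remaining assumptions of Eq. (1). Let $U_t\in\{1,\ldots,L\}$ be a second latent process, such as engagement, strategy, or a set of attributes that can be forgotten. The joint distribution of $(\alpha_t,U_t)_{t\le T}$ is arbitrary, except that $\alpha_t$ is non-decreasing. Given both processes, the responses are independent and $Y_t$ has distribution $b^{(t)}_{\alpha_t,U_t}$. These vectors are the columns of a matrix $\boldsymbol B^{(t)}$, which may change with $t$. The numbers $K$ and $L$ are given.

(N1) Each $\boldsymbol B^{(t)}$ has rank $2^KL$.

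(N2) For each $x$ and each $t\le T-3$, the $L^2\times L^2$ matrix with rows $(u_1,u_4)$, columns $(u_2,u_3)$, and entries
$$P\big(\alpha_t=\alpha_{t+3}=x,\ (U_t,\ldots,U_{t+3})=(u_1,\ldots,u_4)\big)$$
is nonsingular.

**Theorem 2.** (Changing Tests and Nuisance Processes) *Let $T\ge4$. Suppose that (N1)–(N2) hold and that $(\alpha_2,\ldots,\alpha_{T-1})$ satisfies (P2). Then the joint distribution of $(\alpha_t,Y_t)_{2\le t\le T-1}$ is identifiable up to a permutation of the attributes. In the submodel with time-invariant emissions, the same holds for $(\alpha_t,Y_t)_{1\le t\le T}$.*

**Remark 3.** Condition (N2) holds for almost every latent distribution. If $L\ge2$ and all admissible latent paths have positive probability, the distribution of $U_t$ is not identifiable. The attributes that are never forgotten are thus recovered, while those that evolve freely are not. For $L=1$, Theorem 2 links tests that have no items in common. The first and last time points cannot be included in that case.

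Theorem 2 and Remark 3 are proved in Appendix B.

### 2.3. Identifiability Conditions Without Full Rank

Full column rank requires at least $K$ binary items at every time point. Practice systems often have the opposite design, with one or two items on each of many occasions.

The Kruskal rank of $\boldsymbol B$ is the largest integer $\kappa$ such that every $\kappa$ columns are linearly independent. It is at least 2 exactly when the columns are distinct. For $\kappa\ge2$, define

$$T_\kappa(K)=3K+\sum_{i=1}^{K-1}\Big\lceil\frac{i}{\kappa-1}\Big\rceil,\qquad\text{so that}\qquad T_2(K)=\frac{K(K+5)}2 .\tag{4}$$

We replace (P1)–(P2) with the following condition.

(P3) Every trajectory that starts at $\emptyset$, ends at $[K]$, and gains at most one attribute per step has positive probability.

**Theorem 3.** (Strict Identifiability of Distinct Emissions) *In the no-forgetting model, suppose that $\boldsymbol B$ has Kruskal rank at least $\kappa\ge2$, that $T\ge T_\kappa(K)$, and that (P3) holds. Then $\boldsymbol B$ is identifiable.*

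See Appendix C for the proof. By Theorem 1(b), $p$ need not be identifiable. Once $\boldsymbol B$ is known, however, Eq. (1) is linear in $p$, so sharp bounds on mastery rates are values of linear programs. In the HMM, no ambiguity remains.

**Theorem 4.** (Strict Identifiability for No-Forgetting HMMs) *Consider the no-forgetting HMM.*

*(a) Suppose that $\pi_\emptyset>0$ and that $\omega_{x,z}>0$ whenever $z$ equals or covers $x$. If $\boldsymbol B$ has Kruskal rank at least $\kappa\ge2$ and $T\ge T_\kappa(K)$, then $(\boldsymbol\pi,\boldsymbol\omega,\boldsymbol B)$ is identifiable.*

*(b) Suppose that all $\pi_x$, and all $\omega_{x,z}$ with $x\subseteq z$, are positive. If $b_x=b_z$ for some $x\subsetneq z$, then $(\boldsymbol\pi,\boldsymbol\omega,\boldsymbol B)$ is not identifiable, for any $T$.*

See Appendix D for the proof. Part (a) allows several attributes to be acquired in one step, and it identifies the probabilities of those transitions.

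**Theorem 5.** (Lower Bound on the Number of Time Points) *Let $\kappa\ge2$ and $(\kappa-1)T<\lfloor K^2/4\rfloor$. There is an emission matrix $\boldsymbol B$ of Kruskal rank $\kappa$, formed by $\kappa-1$ locally independent binary items, such that*

*(a) some no-forgetting HMM with this $\boldsymbol B$ and positive $p$ is not identifiable among no-forgetting HMMs;*

*(b) for some positive $p$, the matrix $\boldsymbol B$ is not identifiable in the no-forgetting model.*

See Appendix E for the proof. For $2\le\kappa\le K$, the number of time points needed in Theorems 3 and 4 therefore has exact order $K^2/(\kappa-1)$.

If profiles never change, Eq. (1) is a mixture of $2^K$ product distributions. The sharp worst-case requirement is then $(\kappa-1)T\ge2^{K+1}-1$ (Vandermeulen & Saitenmacher, 2022, Theorems 4.1 and 4.3; see Teicher, 1963, for one binary item). Learning thus reduces the requirement from exponential to quadratic in $K$, even when nothing is known about its dynamics beyond (P3). Table 1 compares the bounds.

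TABLE 1. Time points for strict identifiability with distinct emission distributions.

| $K$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| With learning, lower bound (Theorem 5) | 2 | 6 | 25 | 100 |
| With learning, upper bound (Theorems 3 and 4) | 12 | 25 | 75 | 250 |
| Without learning, exact worst case | 15 | 63 | 2,047 | 2,097,151 |

**Remark 4.** Theorems 1(a), 3, and 4(a) also identify $K$ as the smallest number of attributes that reproduces the response distribution. Indeed, a model with fewer attributes can be enlarged by attributes that are never mastered, with repeated emission columns. The theorems force every competing emission matrix to have $2^K$ distinct columns.

### 2.4. Identifiability Conditions for Restricted Models

The preceding theorems give necessary and sufficient conditions for both models of Sect. 1.2. Neither $\boldsymbol\Gamma$ nor $\boldsymbol Q$ needs to be known to the analyst.

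**Corollary 1.** (General Model) *Let $T\ge K(K+5)/2$. The no-forgetting HMM with emissions given by Eq. (3) and sparsity matrix $\boldsymbol\Gamma$ is generically identifiable if and only if every attribute has an active main effect on at least one item.*

**Corollary 2.** (DINA Model) *Let $T\ge3$ and let $p$ be positive. Then $(p,\boldsymbol s,\boldsymbol g,\boldsymbol Q)$ is identifiable if and only if $\boldsymbol Q$ contains the rows of $\boldsymbol I_K$. This holds both in the no-forgetting model and in the no-forgetting HMM.*

See Appendix F for the proofs.

## 3. Discussion

This paper shows that non-decreasing trajectories supply the identifying information usually drawn from the Markov property. The results answer the question of Liu et al. (2023) about non-decreasing transitions. They also give necessary and sufficient conditions in that setting for unrestricted emissions and the DINA model when $T\ge3$, and for the general model when $T\ge K(K+5)/2$. Under Theorem 1, the whole trajectory distribution is identified, so the Markov property becomes a testable hypothesis about learning.

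Two theoretical gaps remain. For distinct emissions, our upper and lower bounds on $T$ differ asymptotically by a factor of two. Theorem 4 also does not decide identifiability when the only ties among emission distributions are between incomparable profiles.

Our results concern population distributions. The proof of Theorem 3 uses moments of high order, and we make no claim about the sample size that it would require. We also assume that the responses are independent given the entire latent path, which generally fails when instruction adapts to earlier responses. Estimation rates, adaptive instruction, and sensitivity to a small amount of forgetting are topics for future research.

## Appendix A: Proof of Theorem 1

Throughout the Appendices, a bar marks a competing parameter value with the same response distribution. To disprove identifiability, it suffices to find infinitely many such values. We begin with two elementary facts.

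**Lemma 1.** *Let $F$ and $G$ have full column rank $n$, and let $\bar F$ and $\bar G$ have $n$ columns. Let $M(w)$ and $\bar M(w)$ be $n\times n$ matrices that are linear in $w$, with $\det M(w)\not\equiv0$. If $FM(w)G^\top=\bar F\bar M(w)\bar G^\top$ for all $w$, then $\det M(w)=c\det\bar M(w)$ for a constant $c\ne0$.*

*Proof.* With left inverses $F^+$ and $G^+$, we have $M(w)=(F^+\bar F)\bar M(w)(G^+\bar G)^\top$. Take determinants. □

**Lemma 2.** *Let $\phi$ be a bijection of the profiles such that $\phi(x)\subset\phi(z)$ whenever $z$ covers $x$. Then $\phi$ is induced by a permutation of the attributes.*

*Proof.* By transitivity, $\phi$ preserves inclusion. So does $\phi^{-1}$, which is a power of $\phi$. Hence $\phi$ permutes the singletons, and $\{k\}\subseteq x$ if and only if $\phi(\{k\})\subseteq\phi(x)$. □

*Part (a).* For $w\in\mathbb R^{\mathcal Y}$, define the observable matrix

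$$H(w)_{y,y'}=\sum_{t=1}^{T-2}E\big[\mathcal I(Y_t=y)\,w(Y_{t+1})\,\mathcal I(Y_{t+2}=y')\big],$$

where $\mathcal I$ is the indicator function. Let $\rho(x,x',z)=\sum_tP(\alpha_t=x,\alpha_{t+1}=x',\alpha_{t+2}=z)$. By Eq. (1),

$$H(w)=\boldsymbol BM(w)\boldsymbol B^\top,\qquad M(w)_{x,z}=\sum_{x':\,x\subseteq x'\subseteq z}\rho(x,x',z)\,w^\top b_{x'}.$$

List the profiles in order of size. Then $M(w)$ is upper triangular, and only $x'=x$ contributes to its diagonal entry at $x$. Therefore,

$$\det M(w)=\prod_x\rho(x,x,x)\ \prod_x w^\top b_x,\tag{A1}$$

which is a nonzero polynomial by (P1). The same formula holds for the competitor. By Lemma 1, the polynomials $\prod_xw^\top b_x$ and $\prod_xw^\top\bar b_x$ are proportional.

Unique factorization gives a bijection $\phi$ with $\bar b_{\phi(x)}$ proportional to $b_x$. Both are probability vectors, so they are equal. Extend $p$ and $\bar p$ by zero to all sequences of profiles. Since $\boldsymbol B^{\otimes T}$ has full column rank, Eq. (1) gives

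$$\bar p\big(\phi(x_1),\ldots,\phi(x_T)\big)=p(x_1,\ldots,x_T).$$

The distribution $\bar p$ is supported on non-decreasing sequences. Condition (P2) therefore implies the hypothesis of Lemma 2, which proves part (a).

*Part (b).* Choose $v\ne0$ with $\boldsymbol Bv=0$. The columns of $\boldsymbol B$ sum to one, so $\sum_xv_x=0$. For each $x$, add $\varepsilon v_x$ to $p(\emptyset,\ldots,\emptyset,x)$. For all small $\varepsilon$, this gives a distribution on $\mathcal T$ and leaves Eq. (1) unchanged.

*Part (c).* We may assume that $p$ is positive and, by part (b), that $\boldsymbol B$ has full column rank. The response distribution is $\boldsymbol BM\boldsymbol B^\top$, where $M_{x,z}=p(x,z)$ is triangular and nonsingular. The matrix

$$X=MM^{-\top}-M^\top M^{-1}$$

satisfies $XM+MX^\top=0$. Hence $e^{\varepsilon X}Me^{\varepsilon X^\top}=M$. Let $D_\varepsilon$ be the diagonal matrix of column sums of $e^{\varepsilon X}$. For small $\varepsilon$,

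$$\bar{\boldsymbol B}=\boldsymbol Be^{\varepsilon X}D_\varepsilon^{-1},\qquad\bar M=D_\varepsilon MD_\varepsilon$$

are valid parameters with the same response distribution. The derivative of $\bar{\boldsymbol B}$ at $\varepsilon=0$ is nonzero unless $X$ is diagonal. In that case, the diagonal of $XM+MX^\top=0$ forces $X=0$.

Finally, $X$ is a rational function of $p$ that is not identically zero. To see this, take $M$ proportional to $I+\eta N$ with $N_{x,z}=\mathcal I(x\subsetneq z)$, which gives $X=2\eta(N-N^\top)+O(\eta^2)$. Thus $X\neq0$ for almost every $p$. □

## Appendix B: Proof of Theorem 2 and Remark 3

Let $V^{(t)}_x$ be the span of $b^{(t)}_{x,1},\ldots,b^{(t)}_{x,L}$. By (N1), for each $t$ these spaces have dimension $L$ and their sum is direct.

Consider first the time points $1,\ldots,4$. For a function $w$ of $(Y_2,Y_3)$, the matrix with entries $E[\mathcal I(Y_1=y)\,w(Y_2,Y_3)\,\mathcal I(Y_4=y')]$ equals $\boldsymbol B^{(1)}M(w)\boldsymbol B^{(4)\top}$. Here $M(w)$ is block upper triangular, with one $L\times L$ diagonal block for each profile:

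$$M_x(w)_{u_1,u_4}=\sum_{u_2,u_3}P\big(\alpha_1=\alpha_4=x,\ (U_1,\ldots,U_4)=(u_1,\ldots,u_4)\big)\ w^\top\big(b^{(2)}_{x,u_2}\otimes b^{(3)}_{x,u_3}\big).$$

Identify a linear form in $w$ with its coefficient vector. By (N1)–(N2), the $L^2$ entries of $M_x(w)$ form a basis of $V^{(2)}_x\otimes V^{(3)}_x$. After a linear change of coordinates, $\det M_x(w)$ is therefore the determinant of a matrix of independent variables. This polynomial is irreducible of degree $L$, and its partial derivatives of order $L-1$ span the same space as the entries.

By Lemma 1, $\prod_x\det M_x(w)$ and $\prod_x\det\bar M_x(w)$ are proportional and nonzero. Each factor of the second product is homogeneous of degree $L$. Unique factorization gives a bijection $\phi$ such that $\det\bar M_{\phi(x)}$ is proportional to $\det M_x$. Taking derivatives of order $L-1$ yields

$$V^{(2)}_x\otimes V^{(3)}_x\subseteq\bar V^{(2)}_{\phi(x)}\otimes\bar V^{(3)}_{\phi(x)}.$$

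Each barred space has dimension at most $L$, so $V^{(t)}_x=\bar V^{(t)}_{\phi(x)}$ for $t=2,3$.

Repeat the argument for every window of four consecutive time points. Successive windows share an interior time point, so they give the same bijection. Thus $V^{(t)}_x=\bar V^{(t)}_{\phi(x)}$ for $2\le t\le T-1$.

Let $\Pi^{(t)}_x$ be the projection of $\bigoplus_zV^{(t)}_z$ onto its summand $V^{(t)}_x$. Applying $\bigotimes_{t=2}^{T-1}\Pi^{(t)}_{x_t}$ to the distribution of $(Y_2,\ldots,Y_{T-1})$ gives the array

$$P(\alpha_t=x_t,\ Y_t=y_t\ \text{ for }2\le t\le T-1).$$

It also gives the competitor's array for the profiles $\phi(x_t)$. By (P2) and Lemma 2, $\phi$ is a permutation of the attributes. With time-invariant emissions, the same projections apply at $t=1$ and $t=T$. This proves Theorem 2.

For Remark 3, let $U_t$ be a stationary Markov chain, independent of the attributes, with a positive nonsingular transition matrix $A$ and stationary distribution $\mu$. For positive $p$, each matrix in (N2) is a positive multiple of

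$$\big(\operatorname{diag}(\mu)A\otimes A^\top\big)\operatorname{diag}(A_{u_2,u_3}),$$

which is nonsingular. The determinants in (N2) are thus nonzero polynomials in the latent distribution.

Now suppose that all admissible latent paths have positive probability. If $L\ge2$, replace every $b^{(t)}_{x,1}$ by $\bar b^{(t)}_{x,1}=(1-\varepsilon)b^{(t)}_{x,1}+\varepsilon b^{(t)}_{x,2}$. Substitute $b^{(t)}_{x,1}=(\bar b^{(t)}_{x,1}-\varepsilon b^{(t)}_{x,2})/(1-\varepsilon)$ into the response distribution. This gives new weights on the same paths, which are positive for small $\varepsilon>0$, and it divides $P(U_t=1)$ by $1-\varepsilon$.

If $L=1$, the same substitution with $\bar b^{(T)}_\emptyset=(1-\varepsilon)b^{(T)}_\emptyset+\varepsilon b^{(T)}_{[K]}$ changes the distribution of $\alpha_T$. For $t=1$, interchange the roles of $\emptyset$ and $[K]$. □

## Appendix C: Proof of Theorem 3

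We construct statistics whose expectation receives a contribution from only one trajectory. Products of gain scores fix the times at which the profile changes. Products of linear forms then fix the profiles that are visited.

A *chain* is a sequence $e=(e_0,\ldots,e_m)$ of strictly increasing profiles. It is *maximal* if $m=K$, in which case $|e_i|=i$. A function $g$ on $\mathbb R^{\mathcal Y}$ *separates* $x$ from a set of other profiles if it is nonzero at $b_x$ and vanishes at their columns.

**Lemma 3.** *A profile can be separated from any $n$ other profiles by a product of $\lceil n/(\kappa-1)\rceil$ linear forms.*

*Proof.* Divide the $n$ profiles into groups of size at most $\kappa-1$. The column $b_x$ lies outside the span of each group, so some linear form vanishes on that group and not at $b_x$. □

Since the columns of $\boldsymbol B$ are distinct, we can fix $f\in\mathbb R^{\mathcal Y}$ such that the numbers $f^\top b_x$ are distinct. Let $g_0,\ldots,g_m$ be products of $n_0,\ldots,n_m$ linear forms, where empty products equal one and $2m+\sum_in_i\le T$. Divide the time points consecutively into

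$$\text{block }0,\ \text{pair }1,\ \text{block }1,\ \ldots,\ \text{pair }m,\ \text{block }m,\ \text{unused points},$$

where block $i$ has $n_i$ points. Assign the linear factors of $g_i$ to the points of block $i$, and let $w_t$ be the coefficient vector assigned to $t$. Define

$$S=\prod_{\text{pairs }(t,t+1)}\big\{f(Y_{t+1})-f(Y_t)\big\}\prod_{t\text{ in a block}}w_t(Y_t).\tag{C1}$$

For a chain $e=(e_0,\ldots,e_m)$, let $\tau_e$ be the trajectory that moves from $e_{i-1}$ to $e_i$ within pair $i$ and has no other change.

**Lemma 4.** *For any emission matrix, $E[S\mid\tau]=0$ unless $\tau$ changes within every pair. Moreover,*

$$E[S\mid\tau_e]=\prod_{i=1}^mf^\top(b_{e_i}-b_{e_{i-1}})\ \prod_{i=0}^mg_i(b_{e_i}).\tag{C2}$$

*Proof.* The factors in Eq. (C1) involve disjoint time points, so they are independent given $\tau$. The factor for a pair has conditional mean $f^\top(b_{x_{t+1}}-b_{x_t})$, and the factor for a point in a block has conditional mean $w_t^\top b_{x_t}$. □

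Take $m=K$. A non-decreasing trajectory changes at most $K$ times, so only the trajectories $\tau_e$ with $e$ maximal contribute to $E[S]$. This is also true for the competitor. Hence

$$\sum_{e\text{ maximal}}\lambda(e)\prod_{i=0}^Kg_i(b_{e_i})=\sum_{e\text{ maximal}}\bar\lambda(e)\prod_{i=0}^Kg_i(\bar b_{e_i}),\tag{C3}$$

where $\lambda(e)=p(\tau_e)\prod_if^\top(b_{e_i}-b_{e_{i-1}})$ and $\bar\lambda(e)$ is defined likewise. The weights depend on the block lengths, but every $\lambda(e)$ is nonzero by (P3).

For a maximal chain $c$, let $g^c_0=1$. For $1\le i\le K$, let $g^c_i$ separate $c_i$ from the other $K-i$ profiles that cover $c_{i-1}$. A maximal chain $e\ne c$ first differs from $c$ at some position $i\geq 1$, and then $g^c_i(b_{e_i})=0$. Thus

$$\prod_ig^c_i(b_{e_i})\ne0\quad\text{if and only if}\quad e=c.\tag{C4}$$

By Lemma 3, these functions and the $K$ pairs use $T_\kappa(K)-K$ time points. There is room for $K$ further linear factors.

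Let $\mathcal C(x)=\{b_z:z\text{ covers }x\}$, and define $\bar{\mathcal C}(x)$ in the same way from $\bar{\boldsymbol B}$.

**Proposition 1.** *For every maximal chain $c$, there is a maximal chain $d$ such that $\bar b_{d_i}=b_{c_i}$ for $0\le i\le K$ and $\bar{\mathcal C}(d_{i-1})=\mathcal C(c_{i-1})$ for $1\le i\le K$.*

*Proof.* Set $d_0=\emptyset$. If $\bar b_\emptyset\ne b_\emptyset$, some linear form vanishes at $\bar b_\emptyset$ and not at $b_\emptyset$, because distinct probability vectors are linearly independent. Use this form as $g_0$, together with $g^c_1,\ldots,g^c_K$. The left side of Eq. (C3) is nonzero by Eq. (C4), and the right side is zero. Hence $\bar b_\emptyset=b_\emptyset$.

Suppose that $d_0,\ldots,d_{i-1}$ have been constructed, each covering its predecessor, and that both assertions hold at the indices below $i$. Let $z$ cover $c_{i-1}$, and assume that $b_z\notin\bar{\mathcal C}(d_{i-1})$. Extend $(c_0,\ldots,c_{i-1},z)$ to a maximal chain $c'$ and take the functions $g^{c'}_j$. For each element of $\bar{\mathcal C}(d_{i-1})$, multiply $g^{c'}_i$ by a linear form that vanishes at that element and not at $b_z$. This adds at most $K$ factors. The left side of Eq. (C3) still has exactly one nonzero term.

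Consider a chain $e$ with a nonzero term on the right side. We claim that $e_j=d_j$ for all $j<i$. This holds for $j=0$. If $1\le j<i$ and $e_{j-1}=d_{j-1}$, then

$$\bar b_{e_j}\in\bar{\mathcal C}(d_{j-1})=\mathcal C(c_{j-1}).$$

On this set, $g^{c'}_j$ is nonzero only at $b_{c_j}=\bar b_{d_j}$. The set has $K-j+1$ elements, so the $K-j+1$ profiles covering $d_{j-1}$ have distinct columns in $\bar{\boldsymbol B}$. Hence $e_j=d_j$, as claimed.

It follows that $\bar b_{e_i}\in\bar{\mathcal C}(d_{i-1})$, where one of the added factors vanishes. The right side is therefore zero, a contradiction. We conclude that $\mathcal C(c_{i-1})\subseteq\bar{\mathcal C}(d_{i-1})$. The first set has $K-i+1$ elements and the second has at most that many, so they are equal. Choose $d_i$ covering $d_{i-1}$ with $\bar b_{d_i}=b_{c_i}$. □

Every profile lies on a maximal chain. By Proposition 1, all $2^K$ distinct columns of $\boldsymbol B$ occur in $\bar{\boldsymbol B}$. There is thus a unique bijection $\phi$ with $\bar b_{\phi(x)}=b_x$, and it maps each maximal chain, in order, to a maximal chain. Lemma 2 completes the proof of Theorem 3. □

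## Appendix D: Proof of Theorem 4

*Part (a).* The assumptions imply (P3). By Theorem 3, we may relabel the attributes so that $\bar{\boldsymbol B}=\boldsymbol B$. Every statistic of the form (C1) then satisfies

$$\sum_\tau\big\{p(\tau)-\bar p(\tau)\big\}E[S\mid\tau]=0.\tag{D1}$$

*Step 1: Diagonal entries.* Fix a maximal chain $c$ and use the functions $g^c_i$. Equations (C4) and (D1) give $\bar p(\tau_c)=p(\tau_c)>0$. For $i<K$, now add the factor $\boldsymbol 1^\top b$ to $g^c_i$. The selected trajectory spends one more time point in $c_i$ and one fewer in the absorbing profile $[K]$. Its probability again agrees in the two models, and the ratio of the two probabilities is $\omega_{c_i,c_i}$. Hence $\bar\omega_{x,x}=\omega_{x,x}$ for all $x$. Dividing out the diagonal factors gives

$$\bar\pi_\emptyset\prod_{i=1}^K\bar\omega_{c_{i-1},c_i}=\pi_\emptyset\prod_{i=1}^K\omega_{c_{i-1},c_i}>0\quad\text{for every maximal chain }c.\tag{D2}$$

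*Step 2: Rescaling.* For a profile $x$, choose a maximal chain $c$ through $x$ and set

$$h^*_x=\prod_{i>|x|}\frac{\omega_{c_{i-1},c_i}}{\bar\omega_{c_{i-1},c_i}}.$$

Applying Eq. (D2) to chains with a common part below $x$ shows that $h^*_x$ does not depend on $c$. Define

$$\pi^*_x=\bar\pi_x/h^*_x,\qquad\omega^*_{x,z}=h^*_x\,\bar\omega_{x,z}/h^*_z,\qquad h_x=1.$$

Then

$$p(\tau)=\pi_{x_1}\Big(\prod_t\omega_{x_t,x_{t+1}}\Big)h_{x_T},\qquad\bar p(\tau)=\pi^*_{x_1}\Big(\prod_t\omega^*_{x_t,x_{t+1}}\Big)h^*_{x_T}.\tag{D3}$$

It suffices to show that every starred factor equals its unstarred counterpart.

Assign a *deficit* to each factor:

- $\pi_x$ has deficit $|x|$;
- $\omega_{x,x}$ has deficit $0$, and $\omega_{x,z}$ has deficit $|z|-|x|-1$ for $x\subsetneq z$;
- $h_x$ has deficit $K-|x|$.

By Step 1 and the definition of $h^*$, all factors of deficit zero agree and are positive. If a trajectory changes $s$ times, the deficits of its factors in Eq. (D3) sum to $K-s$.

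*Step 3: A smallest disagreement.* Suppose that some factor disagrees. Let $\delta\ge1$ be the smallest deficit of such a factor, and use a statistic with $m=K-\delta$ pairs.

A trajectory with a nonzero term in Eq. (D1) changes within every pair, so its total deficit is at most $\delta$. It also contains a disagreeing factor. That factor must have deficit exactly $\delta$, all other factors have deficit zero, and the trajectory has exactly $m$ changes.

Let $\mathcal E$ be the set of chains $e=(e_0,\ldots,e_m)$ for which $\tau_e$ contains a disagreeing factor. This set does not depend on the block lengths. It is nonempty, because any factor of deficit $\delta$ can be completed to such a chain by factors of deficit zero. Equation (D1) becomes

$$\sum_{e\in\mathcal E}\nu(e)\prod_{i=0}^mg_i(b_{e_i})=0,\tag{D4}$$

where every weight $\nu(e)=\{p(\tau_e)-\bar p(\tau_e)\}\prod_if^\top(b_{e_i}-b_{e_{i-1}})$ is nonzero.

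*Step 4: Isolating one term.* Each $e\in\mathcal E$ has a position $a(e)\in\{0,\ldots,m+1\}$ such that

$$|e_i|=i\ \text{ for }i<a(e),\qquad|e_i|=i+\delta\ \text{ for }i\ge a(e).$$

The values $0$ and $m+1$ correspond to a disagreement in $\pi$ and in $h$, respectively. Choose $c\in\mathcal E$ with the smallest position $a=a(c)$. Let $x=c_{a-1}$, with $x=\emptyset$ if $a=0$. Form the functions $g_i$ from the following factors.

(i) For $1\le i<a$, a factor of $g_i$ separates $c_i$ from the other $K-i$ profiles that cover $c_{i-1}$.

(ii) For $a\le i<m$, a factor of $g_i$ separates $c_i$ from the other $|c_i|-|x|$ profiles that contain $x$ and are covered by $c_{i+1}$.

(iii) If $a\le m$, a further factor of $g_a$ separates $c_a$ from the profiles of size $a$ that contain $x$. There are at most $K$ of these.

The counts in (i) are $K-1,\ldots,K-|x|$. The counts in (ii) are distinct positive integers smaller than $K-|x|$. By Lemma 3, the statistic needs at most

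$$2m+K+\sum_{i=1}^{K-1}\Big\lceil\frac i{\kappa-1}\Big\rceil\le T$$

time points.

Suppose that $e\in\mathcal E$ has a nonzero term in Eq. (D4). Since $a(e)\ge a$, the factors in (i) force $e_i=c_i$ for all $i<a$. If $a=m+1$, this gives $e=c$. Otherwise $e_a$ contains $x$, and (iii) excludes $|e_a|=a$. Hence $a(e)=a$ and $e_m=[K]=c_m$. The factors in (ii) then force $e_i=c_i$ successively for $i=m-1,\ldots,a$.

Thus Eq. (D4) has exactly one nonzero term, which is impossible. All factors agree, so $h^*\equiv1$, $\bar{\boldsymbol\pi}=\boldsymbol\pi$, and $\bar{\boldsymbol\omega}=\boldsymbol\omega$.

*Part (b).* With $D_y=\operatorname{diag}(b_x(y))_x$, the response probabilities are

$$\boldsymbol\pi^\top D_{y_1}\boldsymbol\omega D_{y_2}\cdots\boldsymbol\omega D_{y_T}\boldsymbol1 .$$

Let $C$ equal the identity matrix except that $C_{x,x}=1-\varepsilon$ and $C_{x,z}=\varepsilon$. Then $C\boldsymbol1=\boldsymbol1$, and $C$ commutes with every $D_y$ because $b_x=b_z$. Hence $\bar{\boldsymbol\pi}^\top=\boldsymbol\pi^\top C$ and $\bar{\boldsymbol\omega}=C^{-1}\boldsymbol\omega C$ give the same response probabilities.

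Both $C$ and $C^{-1}$ are supported on the inclusion relation, which is transitive, so the same is true of $\bar{\boldsymbol\omega}$. Row sums remain one, and the allowed entries remain positive for small $\varepsilon$. Since $\bar\pi_x=(1-\varepsilon)\pi_x$, we obtain infinitely many competing values. □

## Appendix E: Proof of Theorem 5

Let $a_l=2^{-l-1}$ for $l\in[K]$, and give each of the $\kappa-1$ items the success probability

$$\theta_x=\tfrac14+\sum_{l\in x}a_l .$$

These probabilities are distinct. The entries of $b_x$ are polynomials in $\theta_x$ that span all polynomials of degree at most $\kappa-1$. By the Vandermonde determinant, $\boldsymbol B$ has Kruskal rank $\kappa$.

Let $k=\lfloor K/2\rfloor$ and $x^*=\{1,\ldots,k\}$, so that $k(K-k)=\lfloor K^2/4\rfloor$. For a permutation $\sigma$ of $[K]$, write $a_\sigma=(a_{\sigma(1)},\ldots,a_{\sigma(K)})$, and let $\sigma\tau$ be the trajectory obtained by relabeling the attributes. In the variables $\xi=(\xi_1,\ldots,\xi_K)$, define

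$$\Lambda(\xi)=\prod_{1\le i<j\le k}(\xi_i-a_j)\prod_{k<i<j\le K}(\xi_i-a_j),\qquad\gamma_\sigma=\operatorname{sgn}(\sigma)\Lambda(a_\sigma).$$

The degree of $\Lambda$ is $\binom K2-k(K-k)$. If $\sigma x^*=x^*$, then $\gamma_\sigma\ne0$ exactly when $\sigma(i)\le i$ for all $i$, that is, when $\sigma$ is the identity.

**Proposition 2.** *For every trajectory $\tau$ and every response sequence $y$,*

$$\sum_\sigma\gamma_\sigma\,P(Y=y\mid\sigma\tau)=0.\tag{E1}$$

*Proof.* There is a polynomial $R$ of degree at most $(\kappa-1)T$, depending on $\tau$ and $y$, such that $P(Y=y\mid\sigma\tau)=R(a_\sigma)$ for all $\sigma$. The polynomial

$$\sum_\sigma\operatorname{sgn}(\sigma)\,\Lambda(\xi_\sigma)R(\xi_\sigma)$$

is alternating in $\xi$, and is therefore divisible by $\prod_{i<j}(\xi_i-\xi_j)$. Its degree is less than $\binom K2$, because $(\kappa-1)T<k(K-k)$. Hence it is zero. Evaluate it at $\xi=a$. □

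*Part (a).* Let $\boldsymbol\pi$ be uniform, and let each unmastered attribute be acquired independently with probability $1/2$ at each step. Then $p$ is positive, and the transitions are invariant under permutations of the attributes. Average Eq. (E1) over the distribution of $\tau$ given $\alpha_1=x^*$. With $v_x=\sum_{\sigma:\,\sigma x^*=x}\gamma_\sigma$, we obtain

$$\sum_xv_x\,P(Y=y\mid\alpha_1=x)=0\quad\text{for all }y.$$

Here $v_{x^*}=\gamma_{\mathrm{id}}\ne0$, and summing over $y$ gives $\sum_xv_x=0$. For all small $\varepsilon$, the initial distributions $\boldsymbol\pi+\varepsilon v$ give the same response distribution.

*Part (b).* Suppose that $\tau$ visits $x^*$. By Eq. (E1),

$$P(Y=\cdot\mid\tau)=-\sum_{\sigma:\,\sigma x^*\ne x^*}\frac{\gamma_\sigma}{\gamma_{\mathrm{id}}}\,P(Y=\cdot\mid\sigma\tau),\tag{E2}$$

and the coefficients on the right sum to one. A non-decreasing trajectory visits at most one profile of size $k$, so none of the trajectories on the right visits $x^*$.

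Let $p$ be proportional to $\varepsilon$ on the trajectories that visit $x^*$, and to $1$ on all others. Substitute Eq. (E2) into Eq. (1). For small $\varepsilon>0$, the resulting weights form a probability distribution $\bar p$ under which $x^*$ is never visited. The column $\bar b_{x^*}$ can then be chosen arbitrarily. □

## Appendix F: Proof of Corollaries 1 and 2

*Corollary 1.* Suppose that every attribute has an active main effect. Two different profiles $x$ and $z$ differ in some attribute $k$. If $\beta_{j,\{k\}}$ is active, the equation $\theta_{j,x}=\theta_{j,z}$ defines a proper hyperplane in the active coefficients. Hence the columns of $\boldsymbol B$ are distinct almost everywhere. The positivity conditions of Theorem 4(a) also hold almost everywhere, so that theorem applies with $\kappa=2$. The matrix $\boldsymbol B$ determines all $\theta_{j,x}$, and Eq. (3) determines $\boldsymbol\beta$ and its support by induction on $|x|$.

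Conversely, if attribute $k$ has no active main effect, then $b_\emptyset=b_{\{k\}}$. Theorem 4(b) applies to almost every parameter value.

*Corollary 2.* Suppose that $\boldsymbol Q$ contains the rows of $\boldsymbol I_K$. As noted by Liu et al. (2023), the emission matrix of the corresponding $K$ items is a Kronecker product of nonsingular $2\times2$ matrices. It is obtained by summing rows of $\boldsymbol B$, so $\operatorname{rank}(\boldsymbol B)=2^K$. Theorem 1(a) identifies $p$ and $\boldsymbol B$. Then $g_j=\theta_{j,\emptyset}$ and $1-s_j=\theta_{j,[K]}$, and $q_j$ is the smallest profile with success probability $1-s_j$. In the HMM, the positive distribution $p$ determines $\boldsymbol\pi$ and $\boldsymbol\omega$.

Conversely, if no item has $q_j=\{k\}$, then $b_\emptyset=b_{\{k\}}$. The constructions in Theorems 1(b) and 4(b) leave $\boldsymbol B$ unchanged, so they give competing values within the respective DINA models. □
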